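# The Minimax Range of the Berger–Haff Estimators of a Normal Mean Vector: Explicit Bounds, an Exact Case, and Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* Primary 62C20; Secondary 62H12, 62J07.

*Key words and phrases.* Minimax, normal mean, quadratic loss, unknown covariance matrix, Wishart identities, largest shrinkage constant.

## Abstract

A $p$-variate normal mean ($p\ge3$) is to be estimated under a given positive definite quadratic loss. The covariance matrix is unknown, and an independent Wishart matrix with $n\ge p+2$ degrees of freedom is observed. Berger and Haff gave sufficient conditions for minimaxity of a class of shrinkage estimators $\delta^c$. We study the largest permissible constant $c$. For their estimators based on the trace of the inverse Wishart matrix, with the shrinkage function normalized and $n\ge p+7$, minimaxity holds if and only if
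$$0\le c\le \bar c_{n,p}=\frac{2(n-p-1)\{(p-2)(n-p+2)+2\}}{(n-p)(n-p+3)}.$$
The largest constant valid for their whole class has a positive closed-form lower bound for every $n\ge p+2$, and it lies within $34n/(n-p+1)^2$ of $\bar c_{n,p}$. For fixed $p$ and $n\to\infty$, it equals $\bar c_{n,p}-\{8(p-1)/(p-2)+o(1)\}n^{-5}$. The same expansion holds for the normalized estimators based on the smallest characteristic root.

## 1. Introduction

Let $X\sim\mathcal N_p(\theta,\Sigma)$ and $W\sim\mathcal W_p(\Sigma,n)$ be independent, where $p\ge3$, $n\ge p+2$, and both $\theta$ and the positive definite matrix $\Sigma$ are unknown. For a known positive definite $Q$, the loss in estimating $\theta$ by $\delta$ is
$$L(\delta,\theta,\Sigma)=(\delta-\theta)^tQ(\delta-\theta)/\operatorname{tr}(Q\Sigma),$$
and $R(\delta,\theta,\Sigma)$ denotes the risk. The estimator $X$ is minimax with constant risk 1. An estimator is therefore minimax exactly when its risk never exceeds 1.

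Berger, Bock, Brown, Casella and Gleser (1977) and Gleser (1979) improved on $X$ in this problem. Berger and Haff (1983) embedded their estimators in the class
$$\delta^c(X,W)=\big(I-c\,\alpha(Q^{1/2}WQ^{1/2})\,h(X^tW^{-1}X)\,Q^{-1}W^{-1}\big)X,\qquad c\ge0,\tag{1.1}$$
where $\alpha$ and $h$ satisfy monotonicity conditions recalled in Section 3. Their two examples of $\alpha$ are
$$\alpha_1(S)=\frac{\operatorname{ch}_{\min}(S)}{n-p-1},\qquad \alpha_2(S)=\frac1{(n-p-1)\operatorname{tr}S^{-1}}.$$
Here $\operatorname{ch}_{\min}$ and $\operatorname{ch}_{\max}$ denote the extreme characteristic roots. Call $h$ *normalized* if $zh(z)\to1$ as $z\to\infty$. Examples are $1/z$ and $\min(k,1/z)$ with $k>0$.

The main theorem of Berger and Haff deduces minimaxity from a family of inequalities between Wishart expectations. From it they obtain the range $c\le 2p-4(n-p+1)\lambda_{n,p}$, where
$$\lambda_{n,p}=E[1/\operatorname{ch}_{\min}(V)],\qquad V\sim\mathcal W_p(I,n).$$
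This bound is often negative. For $\alpha_1$ they obtain better constants by simulation, and they remark that these are undoubtedly not the largest possible.

Gleser (1986) later gave an analytic treatment, through unbiased estimates of risk, of a different class of estimators defined indirectly by a seed function. Honda (1991) treated the MANOVA model. For $p>n$, Chételat and Wells (2012) work with the invariant loss, and Wang, Tong, Cao and Miao (2014) give asymptotic results for general $Q$. We know of no earlier determination of the exact minimax range of an estimator (1.1).

The risk of $\delta^c$ is a convex quadratic in $c$, so the minimax values of $c$ form an interval $[0,C(\alpha,h)]$. Let $C_{n,p}$ be the infimum of $C(\alpha,h)$ over the class. Define
$$\bar c_{n,p}=\frac{2(n-p-1)\{(p-2)(n-p+2)+2\}}{(n-p)(n-p+3)},\tag{1.2}$$
$$\underline c_{n,p}=\frac{2(n-p-1)}{n-p+1}\big\{p-2-2\min(\lambda_{n,p},\mu_{n,p})\big\},\tag{1.3}$$
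where
$$\mu_{n,p}=\frac{2}{n-p+2+\sqrt{(n-p)(n-p+4)}}\left\{p-1-\frac{(n-p)(p-2)^2}{(p-1)(n+1)}\right\}.$$
We prove three results.

1. For all $p\ge3$ and $n\ge p+2$, we have $0<\underline c_{n,p}\le C_{n,p}\le\bar c_{n,p}$. The two bounds differ by less than $34n/(n-p+1)^2$ (Theorem 2 and Corollary 1).
2. If $n\ge p+7$ and $h$ is normalized, then $C(\alpha_2,h)=\bar c_{n,p}$ (Theorem 3). The sufficient condition of Berger and Haff never reaches this value (Section 4).
3. For fixed $p$ and $n\to\infty$, both $C_{n,p}$ and $C(\alpha_1,h)$, with $h$ normalized, fall short of $\bar c_{n,p}$ by $\{8(p-1)/(p-2)+o(1)\}n^{-5}$ (Theorem 4).

We follow Berger and Haff in combining the normal identity of Stein (1981) with Wishart integration by parts, which is due to Stein and to Haff (1979). The rotation of $X$ onto a coordinate axis and the use of positive dependence of Wishart roots are also taken from their paper. The difference here is that the Wishart integrations by parts are carried out separately in three regression coordinates. This exposes positive terms that the earlier argument discards.

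Throughout, $m=n-p+1\ge3$ and $q=p-1$. We write $S\preceq S'$ when $S'-S$ is positive semidefinite. Unless indicated otherwise, $E$ is expectation over $V\sim\mathcal W_p(I,n)$.

## 2. An Inequality for Monotone Functions of a Wishart Matrix

Let $V_2$ be the lower right $q\times q$ block of $V$, and put
$$T=V_2^{-1},\qquad \beta=TV_{21},\qquad u=1/(V^{-1})_{11},\qquad b=(1,-\beta^t)^t.$$
With $P=(\beta,I_q)$ and $e_1=(1,0,\dots,0)^t$,
$$V=ue_1e_1^t+P^tV_2P,\qquad V^{-1}=bb^t/u+\operatorname{diag}(0,T).\tag{2.1}$$
It is standard that $u\sim\chi^2_m$ is independent of $(\beta,V_2)$, that $V_2\sim\mathcal W_q(I,n)$, and that $\beta\mid V_2\sim\mathcal N_q(0,T)$. The density of $(\beta,V_2)$ is thus proportional to
$$(\det V_2)^{m/2}\exp[-\tfrac12\operatorname{tr}\{(I+\beta\beta^t)V_2\}].$$
Hence $V_2\mid\beta\sim\mathcal W_q((I+\beta\beta^t)^{-1},n+1)$. Also $\beta$ is distributed as a standard normal vector divided by an independent $\chi_{m+1}$ variable. In particular,
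$$E[\operatorname{tr}T\mid\beta]=\frac{q+|\beta|^2}{m},\qquad E\operatorname{tr}T=E|\beta|^2=\frac q{m-1}.\tag{2.2}$$

Functions of $V$ will be regarded as functions of $(u,\beta,V_2)$. Let $\nabla$ be the gradient in $\beta$, let $\nabla^2$ be the Hessian, and set
$$D\phi=\frac{d}{ds}\phi(u,\beta,V_2+sI)\Big|_{s=0},\qquad \mathcal L\phi=\operatorname{tr}(T^2\nabla^2\phi).$$
For a symmetric matrix function $K$, put $\operatorname{div}K=\sum_{i\le j}\partial K_{ij}/\partial (V_2)_{ij}$.

**Lemma 1.** Let $\phi,\chi,K$ be locally Lipschitz and polynomially bounded, with real, vector and symmetric matrix values respectively. Whenever the terms are integrable,
$$E\phi=E[(m-2)\phi/u+2\partial_u\phi],\tag{2.3}$$
$$E[\beta^t\chi]=E\operatorname{tr}(T\nabla\chi),\tag{2.4}$$
$$E\operatorname{tr}\{K(I+\beta\beta^t-mT)\}=2E\operatorname{div}K,\tag{2.5}$$
$$mE[\phi\operatorname{tr}T]=E[\phi(q+|\beta|^2)]-2E[D\phi].\tag{2.6}$$
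Suppose also that, for fixed $(u,V_2)$, $\phi$ is smooth in $\beta$ with derivatives of polynomial growth. Then, under the same proviso and for any matrix function $N$ of $V_2$,
$$E[\phi\,\beta^tN\beta]=E[\phi\operatorname{tr}(NT)]+E\operatorname{tr}(TNT\nabla^2\phi),\tag{2.7}$$
$$(m-1)E[\phi\operatorname{tr}T]=qE\phi+E[\mathcal L\phi]-2E[D\phi],\tag{2.8}$$
$$(m-1)E[\phi|b|^2]=(n-1)E\phi+mE[\mathcal L\phi]-2E[D\phi].\tag{2.9}$$

*Proof.* For (2.3)–(2.5), integrate by parts in $u$, $\beta$ and $V_2$ respectively, holding the other two variables fixed. No boundary terms arise, because the conditional densities vanish on the boundary and decay exponentially at infinity. Taking $K=\phi I$ gives (2.6). Two integrations by parts in $\beta$ give (2.7). Combining (2.6) with the case $N=I$ of (2.7) gives (2.8) and (2.9). ∎

Call a positive function $a(V)$ *regular* if

- it is nondecreasing for $\preceq$;
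- $a(sV)\le sa(V)$ for $s\ge1$;
- $a(V)\operatorname{tr}V^{-1}$ is bounded.

If $s^{-1}V\preceq V'\preceq sV$, then $|\log a(V')-\log a(V)|\le\log s$. So $a$ is locally Lipschitz. Its symmetric gradient $M$, defined almost everywhere by $da=\operatorname{tr}(M\,dV)$, satisfies $M\succeq0$ and $\operatorname{tr}(MV)\le a$. Since $ue_1e_1^t\preceq V$ and $P^tP\preceq\operatorname{ch}_{\max}(T)V$, it follows that
$$\nu:=u\,\partial_u\log a=uM_{11}/a\in[0,1],\qquad 0\le Da=\operatorname{tr}(PMP^t)\le a\operatorname{ch}_{\max}(T).\tag{2.10}$$
By (2.1), both $a\operatorname{tr}T$ and $a|b|^2/u$ are bounded. These bounds supply the growth and integrability conditions in the applications of Lemma 1 below.

**Theorem 1.** Let $f=a(V)H(u)$, where $a$ is regular and $H$ is nondecreasing and locally Lipschitz, with $0<H(u)\le u$. Then
$$E[Df]-E[f\nu|\beta|^2/u]\le\min(\lambda_{n,p},\mu_{n,p})\,Ef.$$

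*Proof.* Put $x=E[Df]$ and $y=E[f\nu|\beta|^2/u]=E[HM_{11}|\beta|^2]\ge0$.

Two coordinatewise nondecreasing functions of the ordered roots of $V$ have nonnegative covariance (Dykstra and Hewett (1978); Berger and Haff (1983), Corollary 2). The characteristic vectors of $V$ are independent of its roots. Given the vectors, $f$ is nondecreasing in each root, because both $a$ and $u$ are. Using (2.10) and (2.1),
$$x\le E[f\operatorname{ch}_{\max}(V^{-1})]\le\lambda_{n,p}Ef.$$
This proves the first bound.

For the second, note that the derivative of $V$ with respect to $\beta$ in the direction $T\beta$ is $e_1\beta^tP+P^t\beta e_1^t$. Since $M\succeq0$,
$$\beta^tT\nabla a=2e_1^tMP^t\beta\le2(M_{11}|\beta|^2)^{1/2}(Da)^{1/2}.$$
Identity (2.4) with $\chi=f\beta$ and the Cauchy–Schwarz inequality give $E[f|\beta|^2]\le E[f\operatorname{tr}T]+2\sqrt{xy}$. Substitution in (2.6) yields
$$(m-1)E[f\operatorname{tr}T]+2x\le qEf+2\sqrt{xy}.\tag{2.11}$$

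Let $\sigma=\operatorname{tr}\{(I+\beta\beta^t)V_2\}$. Given $(u,\beta)$, it is $\chi^2_{q(n+1)}$ and independent of $V_2/\sigma$. With $(u,\beta,V_2/\sigma)$ fixed, $f/\sigma$ is nonincreasing in $\sigma$, because multiplying $V_2$ by $s\ge1$ turns $V$ into a matrix $\preceq sV$. Therefore $Ef\le q(n+1)E[f/\sigma]$.

The arithmetic–harmonic mean inequality gives $\operatorname{tr}T-\operatorname{ch}_{\max}(T)\ge(q-1)^2/\sigma$. Together with (2.10), this shows that
$$E[f\operatorname{tr}T]\ge x+\frac{(q-1)^2}{q(n+1)}Ef.$$
Let $w$ be the larger root of $w+1/w=m+1$. Insert the last display and $2\sqrt{xy}\le x/w+wy$ into (2.11). The result is
$$w(x-y)\le\left\{q-\frac{(m-1)(q-1)^2}{q(n+1)}\right\}Ef=w\,\mu_{n,p}Ef.\qquad∎$$

## 3. Minimaxity of $\delta^c$

The following conditions are assumed from now on.

**Condition h.** The function $h:(0,\infty)\to(0,\infty)$ is nonincreasing, and $r(z)=zh(z)$ is nondecreasing and at most 1.

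**Condition α.** For positive definite $S$ and $S'$:

(i) $0<\alpha(S)\le\operatorname{ch}_{\min}(S)/(n-p-1)$;

(ii) $\alpha(S)\le\alpha(S')$ if $S\preceq S'$;

(iii) $\alpha(sS)\le s\alpha(S)$ for $s\ge1$.

Apart from the trivial choices $h\equiv0$ and $\alpha\equiv0$, the conditions of Berger and Haff imply these. In particular, (iii) follows from their Condition α(iv) on taking $\Sigma=S$. Both $\alpha_1$ and $\alpha_2$ satisfy Condition α. All upper bounds below come from these two functions, so the statements about $C_{n,p}$ hold for either version of the class.

The transformation $(X,W)\mapsto(Q^{1/2}X,Q^{1/2}WQ^{1/2})$ allows us to assume $Q=I$. Put
$$\kappa=\frac{c}{2(m-2)},\qquad \zeta=\frac{n-1}{(m-1)(m+2)},\qquad \bar\kappa=\frac q{m-1}-\zeta=\frac{p-2+2\zeta}{m}.\tag{3.1}$$
Then $c=\bar c_{n,p}$ corresponds to $\kappa=\bar\kappa$.

For a nonsingular matrix $\Gamma$ and $\rho>0$, define
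$$\Omega=(\Gamma^t\Gamma)^{-1}=\begin{pmatrix}\Omega_{11}&\omega^t\\ \omega&\Omega_2\end{pmatrix},\qquad a=(m-2)\,\alpha(\Gamma V\Gamma^t),\qquad A=b^t\Omega b,\qquad J=\frac{aA}u.$$
Condition α(i) gives $a\Omega\preceq V$. Since $b^tVb=u$, we have $0<J\le1$. Also $a\operatorname{tr}V^{-1}\le\operatorname{tr}(\Gamma\Gamma^t)$, so $a$ is regular.

Condition h makes $h$ locally Lipschitz, with $\eta=-zh'(z)/h(z)\in[0,1]$ almost everywhere. We evaluate $r$ and $\eta$ at $z=\rho/u$. Finally, let
$$f=aur,\qquad Y=\operatorname{tr}T-|b|^2/u,$$
$$F(\Gamma,\rho)=E\big[f\{Y+2(1-\eta)|b|^2/u-\kappa rJ\}\big],\qquad F_\infty(\Gamma)=E[au(Y-\kappa J)].\tag{3.2}$$
Theorem 1 applies to $f$, with $H(u)=ur=\rho h(\rho/u)$.

**Lemma 2.** Let $c>0$.

(a) If $F(\Gamma,\rho)\ge0$ for all $\Gamma$ and $\rho$, then $\delta^c$ is minimax. If the inequality is always strict, the risk is less than 1 everywhere.

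(b) If $h$ is normalized and $\delta^c$ is minimax, then $F_\infty(\Gamma)\ge0$ for all $\Gamma$.

(c) For all $\Gamma$ and $\rho$,
$$mF=E\Big[f\Big\{p-2-m\kappa rJ+2\big(\nu+(m-1)(1-\eta)\big)\frac{|b|^2}u\Big\}\Big]-2E[Df].\tag{3.3}$$

*Proof.* (a) Write $\delta^c=X-2\kappa G$, where $G=(m-2)\alpha(W)h(X^tW^{-1}X)W^{-1}X$. For fixed $W$, $G$ is locally Lipschitz away from the origin and is $O(|X|^{-1})$, with derivatives $O(|X|^{-2})$. As $p\ge3$, Stein's identity applies and gives
$$(\operatorname{tr}\Sigma)\{1-R(\delta^c,\theta,\Sigma)\}=4\kappa E^{X,W}\big[\operatorname{tr}(\Sigma\,\partial G/\partial X)-\kappa|G|^2\big].$$

Given $X$, put $\rho=X^t\Sigma^{-1}X$. Choose $\Gamma=\Gamma_X$ with $\Gamma\Gamma^t=\Sigma$ and $\Gamma e_1=X/\sqrt\rho$, and write $W=\Gamma V\Gamma^t$. Conditionally on $X$, $V\sim\mathcal W_p(I,n)$. By (2.1),
$$X^tW^{-1}X=\frac\rho u,\qquad X^tW^{-1}\Sigma W^{-1}X=\frac{\rho|b|^2}{u^2},\qquad X^tW^{-2}X=\frac{\rho A}{u^2},$$
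and $\operatorname{tr}(\Sigma W^{-1})=\operatorname{tr}T+|b|^2/u$. Therefore
$$\operatorname{tr}(\Sigma\,\partial G/\partial X)=\frac f\rho\Big\{\operatorname{tr}T+(1-2\eta)\frac{|b|^2}u\Big\},\qquad |G|^2=\frac{frJ}\rho.$$
Both expressions are bounded in absolute value by $(u+u^2)(\operatorname{tr}\Sigma)/\rho$, which is integrable. Thus
$$(\operatorname{tr}\Sigma)\{1-R(\delta^c,\theta,\Sigma)\}=4\kappa E^X[F(\Gamma_X,\rho)/\rho],\tag{3.4}$$
and (a) follows.

(b) Fix $\Sigma$, and note that $r(1-\eta)=zr'(z)$. Uniformly over $\Gamma$ with $\Gamma\Gamma^t=\Sigma$, the function $F$ is bounded and
$$|F-F_\infty|\le \text{const}\cdot E[(u+u^2)(1-r)+uzr'(z)].$$
Identity (2.3) with $\phi=u^2(1-r)$ gives $2E[uzr'(z)]\le E[u^2(1-r)]$. So the bound tends to 0 as $\rho\to\infty$. Also, $F_\infty$ is continuous by dominated convergence.

Now fix $\Gamma$, take $\Sigma=\Gamma\Gamma^t$ and $\theta=s\Gamma e_1$, and let $s\to\infty$. We may choose $\Gamma_X$ so that $\Gamma_X\to\Gamma$ in probability. Moreover $s^2/\rho\to1$ in probability, and
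$$E^X[s^2/\rho]=E[s^2/(p-2+2N)]\to1,$$
where $N$ is Poisson with mean $s^2/2$. By Scheffé's lemma, $s^2/\rho\to1$ in $L^1$. Hence $s^2$ times (3.4) tends to $4\kappa F_\infty(\Gamma)$, which must be nonnegative.

(c) By (2.6), $mE[f\operatorname{tr}T]=E[f(p-2+|b|^2)]-2E[Df]$. Since $u\,\partial_u\log f=\nu+\eta$, identity (2.3) gives
$$E[f|b|^2]=E[f(m-2+2\nu+2\eta)|b|^2/u].$$
Substitute these two equations in (3.2). ∎

**Theorem 2.** Let $p\ge3$ and $n\ge p+2$. Then $\underline c_{n,p}>0$, and under Conditions h and α the following hold.

(a) The estimator $\delta^c$ is minimax for $0\le c\le\underline c_{n,p}$.

(b) If $\alpha$ is $\alpha_1$ or $\alpha_2$ and $h$ is normalized, then $\delta^c$ is not minimax for $c>\bar c_{n,p}$.

*Proof.* For positivity, we show that $2\mu_{n,p}<p-2$. With $w$ as in the proof of Theorem 1, $\mu_{n,p}<(p-1)/w$ and $w\ge2+\sqrt3$. This settles $p\ge4$. If $p=3$ and $m\ge4$, then $w>4$, which again suffices. In the remaining case $p=3$, $n=5$, we have $2\mu_{n,p}=(11/3)/(2+\sqrt3)<1$.

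(a) Use $rJ\le1$, $\eta\le1$ and Theorem 1 in (3.3). This gives
$$mF\ge\{p-2-m\kappa-2\min(\lambda_{n,p},\mu_{n,p})\}Ef,$$
which is nonnegative when $c\le\underline c_{n,p}$. Apply Lemma 2(a).

(b) Take $\Omega=\operatorname{diag}(1,sI_q)$ and $\Gamma=\Omega^{-1/2}$, and let $s\downarrow0$. The quantity $1/a$ is $\operatorname{ch}_{\max}(\Omega V^{-1})$ for $\alpha_1$ and $\operatorname{tr}(\Omega V^{-1})$ for $\alpha_2$. In both cases $a\le u$, $a\to u$ and $J\to1$. By dominated convergence and (2.2),
$$F_\infty(\Gamma)\to E[u^2(Y-\kappa)]=m(m+2)(\bar\kappa-\kappa).\tag{3.5}$$
Apply Lemma 2(b). ∎

**Corollary 1.** For $p\ge3$ and $n\ge p+2$,
$$0\le\bar c_{n,p}-C_{n,p}\le\bar c_{n,p}-\underline c_{n,p}<\frac{34\,n}{(n-p+1)^2}.$$

*Proof.* It is known that $\lambda_{n,p}\le e^2n/\{(n-p)^2-1\}$. This is Lemma 3.1 of Nakatsukasa (2020), and it follows by integrating the tail bound in Proposition A.3 of Halko, Martinsson and Tropp (2011). By (1.3) and (3.1),
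$$\bar c_{n,p}-\underline c_{n,p}\le\frac{4(m-2)}m(\zeta+\lambda_{n,p})\le\frac{4(1+e^2)n}{m^2}.\qquad∎$$

The next two proofs use the vector $v=\omega-\Omega_2\beta$, which consists of the last $q$ coordinates of $\Omega b$. It satisfies
$$\nabla A=-2v,\qquad\nabla^2A=2\Omega_2,\qquad vv^t\preceq A\Omega_2.\tag{3.6}$$
The last relation is the Cauchy–Schwarz inequality for the inner product defined by $\Omega$.

**Theorem 3.** Let $p\ge3$, $n\ge p+7$ and $\alpha=\alpha_2$, and let $h$ be normalized and satisfy Condition h. Then the estimator (1.1) is minimax if and only if $c\le\bar c_{n,p}$. For $0<c\le\bar c_{n,p}$, its risk is less than 1 at every $(\theta,\Sigma)$.

*Proof.* Necessity is Theorem 2(b). As $F$ decreases in $\kappa$, it remains to prove that $F>0$ at $\kappa=\bar\kappa$. Here $m\ge8$. Put
$$B=\operatorname{tr}(\Omega_2T),\qquad B_2=\operatorname{tr}(\Omega_2T^2),\qquad\Delta=A+uB,\qquad g=u^3r/\Delta^2.$$
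By (2.1), $a=u/\Delta$. Since $DB=-B_2$, we obtain
$$\nu=J=A/\Delta,\qquad 1-\nu=uB/\Delta,\qquad f(1-\nu)=gB,\qquad Df=gB_2.$$

Let $G_1=E[gB]$ and $G_2=E[gB_2]$. Both are finite, because $g=ura^2$ and $a\operatorname{tr}T$ is bounded. Since $g$ is nondecreasing in $u$, and $u$ is independent of $(\beta,V_2)$,
$$E[gB_2/u]\le\frac{G_2}{m-2},\qquad E[gB_2/u^2]\le\frac{G_2}{(m-2)(m-4)}.\tag{3.7}$$
Put $\phi=f\nu/u=urA/\Delta^2$. Using $r\le1$, $\eta\le1$ and $m\bar\kappa=p-2+2\zeta$ in (3.3) gives
$$mF\ge(p-2)G_1-2G_2+2E[\phi(|b|^2-\zeta u)].\tag{3.8}$$

*Step 1: the last expectation is at least $-G_2/4$.* The function $\phi/u$ is nonincreasing in $u$, so (2.3) applied to $u\phi$ gives $E[u\phi]\le(m+2)E\phi$. By (2.9) and the definition of $\zeta$,
$$(m-1)E[\phi(|b|^2-\zeta u)]\ge mE[\mathcal L\phi]-2E[D\phi].$$
Direct differentiation gives $D\phi=2\nu gB_2/u$.

The first two derivatives of $A/\Delta^2$ with respect to $A$ are $(1-2\nu)/\Delta^2$ and $(6\nu-4)/\Delta^3$. By (3.6), $v^tT^2v=\vartheta AB_2$ for some $\vartheta\in[0,1]$. Hence
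$$\mathcal L\phi=\frac{gB_2}{u^2}\{2-4\nu+\vartheta(24\nu^2-16\nu)\}\ge-\frac{3gB_2}{u^2}.$$
Indeed, the expression in braces is at least $-2$ when $\vartheta=0$ and at least $-13/6$ when $\vartheta=1$. Now (3.7) and $m\ge8$ give
$$E[\phi(|b|^2-\zeta u)]\ge-\frac{G_2}{m-1}\Big\{\frac{3m}{(m-2)(m-4)}+\frac4{m-2}\Big\}\ge-\frac{G_2}4.\tag{3.9}$$

*Step 2: $G_2$ is small compared with $G_1$.* Let $K_0=(\Omega_2T+T\Omega_2)/2$. From $dT=-T(dV_2)T$ one finds
$$\operatorname{div}K_0=-\tfrac12(B\operatorname{tr}T+B_2).$$
The derivative of $g$ with respect to $V_2$ in the direction $K_0$ is $2g(u/\Delta)\operatorname{tr}(\Omega_2T\Omega_2T^2)$, which is nonnegative. Thus (2.5) with $K=gK_0$ yields
$$(m-1)G_2\le G_1+E[g\,\beta^t\Omega_2T\beta]+E[gB\operatorname{tr}T].\tag{3.10}$$

To bound the last two terms, note that
$$\nabla^2g=g\,(-4\Omega_2/\Delta+24vv^t/\Delta^2).$$
By (3.6), $v=A^{1/2}\Omega_2^{1/2}d$ for some $|d|\le1$. It follows that
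$$v^tT\Omega_2T^2v=A\,d^t(\Omega_2^{1/2}T\Omega_2^{1/2})(\Omega_2^{1/2}T^2\Omega_2^{1/2})d\le ABB_2.$$
Consequently both $\operatorname{tr}(T\Omega_2T^2\nabla^2g)$ and $B\,\mathcal Lg$ are at most
$$24gABB_2/\Delta^2=24\nu(1-\nu)gB_2/u\le6gB_2/u.$$

Apply (2.7) to $g$ with $N=\Omega_2T$. Apply (2.8) to $gB$, noting that $D(gB)\ge-gB_2$. By (3.7) and $6/(m-2)\le1$, the results are
$$E[g\,\beta^t\Omega_2T\beta]\le2G_2,\qquad (m-1)E[gB\operatorname{tr}T]\le qG_1+3G_2.$$
Substitution in (3.10) gives $m(m-4)G_2\le(n-1)G_1$. Since $n-1\le(p-2)(m+1)$ and $m\ge8$,
$$G_2\le\tfrac9{32}(p-2)G_1.$$

Combining this with (3.8) and (3.9),
$$mF\ge(p-2)G_1-\tfrac52G_2\ge\tfrac{19}{64}(p-2)G_1>0.\qquad∎$$

For $\alpha_1$ and large $n$, the bound $\bar c_{n,p}$ is not attained. The next theorem finds the deficit and shows that, to leading order, no member of the class has a larger one.

**Theorem 4.** Fix $p\ge3$. As $n\to\infty$,
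$$C_{n,p}=\bar c_{n,p}-\Big\{\frac{8(p-1)}{p-2}+o(1)\Big\}\frac1{n^5}.$$
The same expansion holds for $C(\alpha_1,h)$, uniformly over normalized $h$ satisfying Condition h.

*Proof.* Fix a real number $\gamma$, and put $\kappa=\bar\kappa-\gamma n^{-6}$ and $\gamma_p=4q/(p-2)$. Recall that $c=2(m-2)\kappa$. By Lemma 2, it suffices to prove two statements for large $n$:

- if $\gamma>\gamma_p$, then $F\ge0$ for all $(\alpha,h,\Gamma,\rho)$;
- if $\gamma<\gamma_p$ and $\alpha=\alpha_1$, then $F_\infty(\Gamma)<0$ for some $\Gamma$.

All order symbols below are uniform in $(\alpha,h,\Gamma,\rho)$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. Put
$$\tau=rJ=fA/u^2\in[0,1],\qquad F_0=E[f(Y-\kappa\tau)].$$
Then $F\ge F_0$, and $F_0=F_\infty$ when $r\equiv1$. Replacing $(a,\Omega)$ by $(sa,\Omega/s)$ multiplies $F_0$ by $s$, and it preserves $J$, regularity and the relation $a\Omega\preceq V$. We may therefore rescale $\Omega$ as convenient.

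*Step 1: localization.* Let $\varepsilon=n^{-1/4}$ and
$$\mathcal G=\{|\beta|\le\varepsilon,\ |u/n-1|\le\varepsilon,\ \|V_2/n-I\|\le\varepsilon\},$$
where $\|\cdot\|$ is the spectral norm. The complement of $\mathcal G$ has negligible probability. On $\mathcal G$ we have $V/n=I+O(\varepsilon)$ and $nY=p-2+O(\varepsilon)$. Also $n\kappa=p-2+O(1/n)$.

The function $f$ is nondecreasing for $\preceq$, and $f(sV)\le s^2f(V)$ for $s\ge1$. Put $f_0=f(nI)$. Then $f=f_0(1+O(\varepsilon))$ on $\mathcal G$, and $f\le f_0(1+\operatorname{tr}V/n)^2$ everywhere. Since $|Y-\kappa\tau|\le\operatorname{tr}V^{-1}+\kappa$, Hölder's inequality shows that the complement of $\mathcal G$ contributes only a negligible multiple of $f_0$ to $F_0$.

Rescale so that $\|\Omega\|=1$. Then $f_0\le n^2$, and on $\mathcal G$
$$\tau=\tau_0+O(\varepsilon),\qquad\text{where }\tau_0=f_0\Omega_{11}/n^2\le\Omega_{11}.$$
If $\tau_0\le1-\sqrt\varepsilon$, then for large $n$ we have $n(Y-\kappa\tau)\ge\sqrt\varepsilon/2$ on $\mathcal G$, and so $F_0>0$. Otherwise $\Omega_{11}>1-\sqrt\varepsilon$, and after a further rescaling
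$$\Omega_{11}=1,\qquad\|\Omega\|\le2,\qquad f_0\le n^2,\qquad\tau=1-o(1)\ \text{ on }\mathcal G.\tag{3.11}$$

*Step 2: expansion under (3.11).* We have $f=u^2\tau/A$ and
$$\tau(Y-\kappa\tau)=(Y-\kappa)+(1-\tau)\{\kappa(1+\tau)-Y\}.$$
On $\mathcal G$, $(u^2/A)\{\kappa(1+\tau)-Y\}=(p-2+o(1))n$. Moreover $A=1+O(\varepsilon)$ on the larger event $\{|\beta|\le\varepsilon\}$. Thus, up to a negligible term,
$$F_0=E\big[u^2(Y-\kappa)/A;\,|\beta|\le\varepsilon\big]+(p-2+o(1))\,nE[1-\tau;\mathcal G].$$

By (2.2), $E[u^2Y\mid\beta]$ equals $2|\beta|^2$ plus a constant. Put $\xi=|\beta|^2-E|\beta|^2$. The equality in (3.5) then shows that
$$E[u^2(Y-\kappa)\mid\beta]=2\xi+m(m+2)\gamma n^{-6}.$$
Here $A=1-2\omega^t\beta+\beta^t\Omega_2\beta$. For $|\beta|\le\varepsilon$, the average of $1/A$ over $\pm\beta$ is
$$1-\beta^t\Omega_2\beta+O\big((\beta^t\Omega_2\beta)^2+(\omega^t\beta)^2\big).$$
The law of $\beta$ is spherically symmetric, with $E|\beta|^{2j}=O(n^{-j})$. In particular,
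$$E[\xi\,\beta^t\Omega_2\beta]=q^{-1}(\operatorname{tr}\Omega_2)\operatorname{Var}(|\beta|^2)=(2+o(1))n^{-2}\operatorname{tr}\Omega_2.$$
Let $\Theta=n|\omega|^2+\operatorname{tr}(\Omega_2^2)$. The remainder in the average of $1/A$ contributes $O(n^{-3}\Theta)$ to $E[\xi/A;|\beta|\le\varepsilon]$. Therefore
$$F_0=(p-2+o(1))\,nE[1-\tau;\mathcal G]-\frac{4+o(1)}{n^2}\operatorname{tr}\Omega_2+\frac{\gamma+o(1)}{n^4}+O\Big(\frac\Theta{n^3}\Big).\tag{3.12}$$
The event $\mathcal G$ is invariant under $(\beta,V_2)\mapsto(U\beta,UV_2U^t)$ for orthogonal $U$. Since $v=\omega-\Omega_2\beta$, it follows that
$$nE[|v|^2;\mathcal G]=(1+o(1))\Theta.\tag{3.13}$$

*Step 3: the case $\gamma>\gamma_p$.* The relation $a\Omega\preceq V$ implies $a\Omega V^{-1}\Omega\preceq\Omega$. Evaluating both quadratic forms at $b$ and using (2.1) gives $a(A^2/u+v^tTv)\le A$. Under (3.11) we therefore have, on $\mathcal G$,
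$$1-\tau\ge1-J\ge Ju\,v^tTv/A^2=(1+o(1))|v|^2.$$
By (3.12) and (3.13),
$$F_0\ge(p-2+o(1))\operatorname{tr}(\Omega_2^2)-\frac{4+o(1)}{n^2}\operatorname{tr}\Omega_2+\frac{\gamma+o(1)}{n^4}.$$
Minimizing over each of the $q$ roots of $\Omega_2$ gives $F_0\ge(\gamma-\gamma_p+o(1))n^{-4}$, which is positive for large $n$.

*Step 4: the case $\gamma<\gamma_p$.* Take $\alpha=\alpha_1$, $r\equiv1$ and $\Gamma=\Omega^{-1/2}$, where
$$\Omega=\operatorname{diag}(1,sI_q),\qquad s=\frac2{(p-2)n^2}.$$
Then $1/a$ is the largest root of $V^{-1/2}\Omega V^{-1/2}$. Express this matrix in an orthonormal basis whose first vector is $V^{1/2}b/\sqrt u$. By (2.1), its first diagonal entry is $A/u$, and the rest of its first column has squared length $v^tTv/u$. The remaining diagonal block is positive semidefinite with trace $s\operatorname{tr}T$.

On $\mathcal G$ we have $s\operatorname{tr}T=o(A/u)$. The Schur complement equation for the largest root then gives
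$$\frac1a\le\frac Au+\frac{v^tTv/u}{A/u-s\operatorname{tr}T}.$$
Thus $1-\tau=1-J\le(1+o(1))|v|^2$ on $\mathcal G$. In particular, (3.11) holds. By (3.12) and (3.13),
$$F_\infty\le(p-2+o(1))qs^2-\frac{(4+o(1))qs}{n^2}+\frac{\gamma+o(1)}{n^4}=\frac{\gamma-\gamma_p+o(1)}{n^4},$$
which is negative for large $n$. ∎

Table 1 compares the bounds of Theorem 2 with some of the simulated constants reported by Berger and Haff for $\alpha_1$. Their column G allows general $h$, and their column B requires $h(z)=1/z$. The lower bound shown is (1.3) computed from $\mu_{n,p}$ alone. It needs no simulation and holds for every $\alpha$ and $h$ in the class.

**TABLE 1.** *Bounds on the largest minimax constant (last two columns truncated to two decimals).*

| $n$ | $p$ | G | B | Lower bound | $\bar c_{n,p}$ |
|---|---|---|---|---|---|
| 16 | 3 | 0.58 | 1.06 | 1.34 | 1.96 |
| 16 | 8 | 4.19 | 6.57 | 7.89 | 9.86 |
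| 20 | 12 | 6.52 | 11.10 | 13.18 | 16.22 |
| 20 | 16 | – | 2.26 | 11.64 | 18.42 |
| 30 | 3 | 1.27 | 1.59 | 1.65 | 1.99 |
| 30 | 10 | 12.62 | 13.37 | 13.74 | 14.70 |
| 30 | 17 | 19.00 | 21.56 | 23.39 | 26.19 |
| 30 | 20 | 14.52 | 23.47 | 25.74 | 30.18 |

## 4. Comments

1. Theorem 3 cannot be obtained by evaluating the condition of Berger and Haff more accurately. In the present notation, their Theorem 2 requires
$$E\big[f\{2p-4\lambda_{n,p}-c-4(m-1)|b|^2/u\}\big]\ge0$$
for all $\rho$ and all positive definite $\Gamma$. Take $\alpha_1$ or $\alpha_2$ with a normalized $h$. Let $\rho\to\infty$, and then pass to the limit used in (3.5). Since $\bar c_{n,p}=2p-4m\zeta$, the condition forces $c\le\bar c_{n,p}-4(\lambda_{n,p}-\zeta)$. This is strictly less than $\bar c_{n,p}$, because
$$\lambda_{n,p}\ge E[|b|^2/u]=\frac{n-1}{(m-1)(m-2)}>\zeta.$$

2. Corollary 1 is uniform in the dimension. It gives $C_{n,p}=\bar c_{n,p}+o(1)$ whenever $(n-p)/\sqrt n\to\infty$, even if $p/n\to1$.

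3. Normalizing $h$ loses no generality. If $zh(z)\to r_\infty\in(0,1)$, then $h/r_\infty$ is normalized and $C(\alpha,h)=C(\alpha,h/r_\infty)/r_\infty$.

4. Berger and Haff recommend $c=p-2$ whenever this value is known to be minimax. By (3.1) and Theorem 3, it is minimax for $\alpha_2$ and every $h$ in the class once $n\ge p+7$.

5. The exact finite-sample values of $C_{n,p}$ and $C(\alpha_1,h)$ are not found here, and neither is $C(\alpha_2,h)$ for $2\le n-p\le6$. Theorem 2 gives two-sided bounds in these cases. Step 4 of Theorem 4 shows why $\alpha_1$ is harder: for large $n$, the singular limit in (3.5) is less restrictive than a covariance matrix with condition number of order $n^2$.

## References

[1] Berger, J., Bock, M. E., Brown, L. D., Casella, G. and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* 5, 763–771.

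[2] Berger, J. and Haff, L. R. (1983). A class of minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Statist. Decisions* 1, 105–129. Numbering and tables are quoted from Purdue University Mimeograph Series #81-7 (1981).

[3] Chételat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* 40, 3137–3160.

[4] Dykstra, R. L. and Hewett, J. E. (1978). Positive dependence of the roots of a Wishart matrix. *Ann. Statist.* 6, 235–238.

[5] Gleser, L. J. (1979). Minimax estimation of a normal mean vector when the covariance matrix is unknown. *Ann. Statist.* 7, 838–846.

[6] Gleser, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* 14, 1625–1633.

[7] Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9, 531–544.

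[8] Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 217–288.

[9] Honda, T. (1991). Minimax estimators in the MANOVA model for arbitrary quadratic loss and unknown covariance matrix. *J. Multivariate Anal.* 36, 113–120.

[10] Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.

[11] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

[12] Wang, C., Tong, T., Cao, L. and Miao, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *J. Multivariate Anal.* 125, 222–232.
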